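\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}(c)}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The price of the topological obstruction\\ in deep ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow freezes the sign of the output weight of a ``pathological'' ReLU neuron, and this confines training to one connected component of an invariant set. With one hidden layer, an unlucky component misses some targets at every width. We determine how much of this obstruction is left with $L\ge2$ hidden layers. Consider datasets labelled by a network with $L$ hidden layers, width $n$ and bounded weights. We prove that the width at which every component can fit every such dataset to accuracy $\eps$ is $\eps^{-1/(L-1)}$, up to factors polynomial in $n$ and $L$, down to accuracies exponentially small in $n$. At width $n2^{n+1}$ every component contains an exact solution, and at each fixed depth this requires exponential width. With two hidden layers, the answer is $\min\{1/\eps,2^n\}$ at every accuracy, up to polynomial factors. The lower bounds hold for arbitrary weights and for any number of last-layer neurons of the wrong sign.
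\end{abstract}

\section{Introduction}

The functions that a neural network can learn depend on where training starts as well as on the architecture. Under gradient flow, the rescaling symmetry of ReLU keeps the parameters on an invariant set $\Hc$ selected by the initialization. Nurisso, Leroy and Vaccarino \cite{NLV} showed that, for one hidden layer and a scalar output, this set is disconnected when some neurons are \emph{pathological}, meaning that their output weight exceeds the norm of their input weights. Their output weights never change sign. If all of them are positive and no other neurons are present, the network stays convex, whatever its width.

The main limitation named in \cite{NLV} is the single hidden layer. It is now known that the disconnection persists in deep networks \cite{NLPV}. This does not tell us whether training is obstructed, because the earlier layers might compensate for the frozen signs, and every component might contain a good solution. In this work, we measure the obstruction by the width needed to make that compensation possible. We call this width its \emph{price}.

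\paragraph{Main contributions.}
Our results concern networks with biases and $L\ge2$ hidden layers, trained on data labelled by a teacher of the same depth and of width $n$. Without pathological neurons, width $n$ is enough for the invariant set to be connected and to contain an exact solution.
\begin{enumerate}
\item We construct teachers for which a component with the wrong signs has error at least $(m_1\cdots m_{L-1})^{-1}$, up to one polynomial factor per layer. Here $m_i$ is the width of layer $i$, which may be as large as $2^{\Omega(n/L)}$. The width of the last hidden layer does not enter (Theorem~\ref{thm:lower}).
\item We show that this bound cannot be improved. Every component attains it for every teacher and dataset, again up to one polynomial factor per layer (Theorem~\ref{thm:upper}).
\item We show that at width $n2^{n+1}$ every component represents every teacher exactly. Thus the width-independent obstruction of \cite{NLV} is special to one hidden layer (Theorem~\ref{thm:exact}).
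\item We deduce that the price has exponent exactly $1/(L-1)$ in $1/\eps$, and we determine it at all accuracies when $L=2$ (Corollary~\ref{cor:price} and Section~\ref{sec:example}).
\end{enumerate}

\section{Related work}

The conservation laws of homogeneous networks were established by Du, Hu and Lee \cite{DHL}, and their completeness was studied by Marcotte, Gribonval and Peyr\'e \cite{MGP}. The resulting preservation of signs appears in the analyses of shallow training in \cite{BPF,BF}. In \cite{NLV}, $l_-$ pathological neurons are shown to produce $2^{l_-}$ connected components. These are grouped into $1+l_-$ \emph{effective components} according to the sum of the frozen signs.

Two later papers are closest to our question. Nurisso, Leroy, Petri and Vaccarino \cite{NLPV} characterize the connectedness of $\Hc$ for all feed-forward architectures, and observe that disconnection can make some functions unreachable. Leroy, Nurisso and Vaccarino \cite{LNV} prove that, away from degenerate parameters, all invariant sets realize the same functions. We compare the \emph{components} of an invariant set, quantitatively and as the width grows. We know of no earlier upper or lower bound of this kind for deep networks. Note that only the output signs are constrained here, unlike in input convex networks \cite{AXK}.

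Our lower bound is related to depth separation \cite{ES,Tel}. Safran \cite{Saf} separates all adjacent depths: a teacher of width $n$ can require width $2^{\Omega(n^{1/4})}$ when one layer is removed. His proof repeatedly restricts to a region where the first layer is affine, a principle from \cite{SRV}. We use the same principle with a different construction. At fixed depth we obtain width $2^{\Omega(n)}$, against networks that \emph{keep} the extra layer and only have the wrong signs on it. We also obtain the optimal dependence on the accuracy for such networks. We do not recover the constant error of \cite{Saf}, which is obtained on a domain of exponential radius.

Our upper bounds adapt the extraction of binary digits \cite{BMM}, the decomposition of a threshold gate into disjoint equality tests by Hansen and Podolskii \cite{HP}, the sawtooth approximation of squares \cite{Tel,Yar}, and convexification by a quadratic term \cite{LL}.

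\section{Setup and preliminaries}

\subsection{Deep neural networks}

Let $\sigma(t)=\max\{t,0\}$ and $[k]=\{1,\dots,k\}$, and let $\|\cdot\|$ be the Euclidean norm. A network with $L$ hidden layers of widths $m_1,\dots,m_L$ computes
\[
h^0=x\in\R^d,\qquad z^i=W^{(i)}h^{i-1}+b^{(i)},\qquad h^i=\sigma(z^i),\qquad f(x;\theta)=a_0+\sum_{k=1}^{m_L}a_kh^L_k .
\]
We call $a_1,\dots,a_{m_L}$ the \emph{output weights}.

An \emph{$(n,L)$-teacher} is a network with $L$ hidden layers whose input dimension and widths are at most $n$, and whose parameters lie in $[-1,1]$. A \emph{dataset} is a finite list $X$ of points of $[-1,1]^d$, possibly with repetitions, labelled by a teacher $F$. We put no bound on the parameters of the network being trained. For a function $g$, we write
\[
\err_X(g,F)=\frac1{|X|}\sum_{x\in X}|g(x)-F(x)| .
\]
Our lower bounds are for this mean error and our upper bounds are for the maximal error. Both therefore hold for the root mean square error too.

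\subsection{Conserved quantities and connected components}

We view each hidden bias as the weight of an edge leaving an extra input node. The \emph{balance} $c_v$ of a hidden neuron $v$ is the sum of the squares of its incoming weights minus the sum of the squares of its outgoing weights. Gradient flow conserves all balances \cite{DHL,NLPV}. A trajectory therefore stays in one connected component of the \emph{invariant set} $\Hc$, the set of parameters with balance vector $c$.

A neuron $k$ of the last hidden layer is \emph{pathological} if $c_k<0$. The next statement is a small refinement of the connectedness criterion of \cite{NLPV}.

\begin{proposition}\label{prop:components}
Suppose that all hidden widths are at least $2$. For every $c$, the connected components of $\Hc$ correspond bijectively to the choices of a sign $s_k=\mathrm{sign}(a_k)\in\{\pm1\}$ for each pathological neuron $k$.
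\end{proposition}

These signs are the only restriction on the functions in a component. This follows from the rescaling argument of \cite{LNV}.

\begin{proposition}\label{prop:place}
In the same setting, let $\Cc$ be the component with signs $(s_k)$. Let $g$ be any network of the same architecture with $s_ka_k\ge0$ for every pathological $k$. Then some $\theta\in\Cc$ satisfies $f(\cdot;\theta)=g$ on $[-1,1]^d$.
\end{proposition}

Both propositions are proven in Appendix~\ref{proof:components}. We can now define the quantity we study.

\begin{definition}[Price of the obstruction]
We denote by $m^*(n,L,\eps)$ the least $m\ge2$ with the following property. For every $(n,L)$-teacher $F$ and every dataset $X$, each connected component of each invariant set of the architecture with $L$ hidden layers of width $m$ contains a parameter $\theta$ with $\err_X(f(\cdot;\theta),F)\le\eps$.
\end{definition}

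In this language, the shallow obstruction says that $m^*(n,1,\eps)=\infty$ for $\eps<1/32$ (see Lemma~\ref{lem:shallow}).

\section{Persistence of the obstruction}

Given $s\in\{\pm1\}^r$, we say that a network \emph{lacks} $s$ if it has fewer negative output weights than $s$ has negative entries, or fewer positive output weights than $s$ has positive entries. It may have arbitrarily many output weights of the other sign.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ such that the following holds. Let $L\ge2$, $n\ge8L$, $r=\lfloor n/(4L)\rfloor$ and $s\in\{\pm1\}^r$. There is an $(n,L)$-teacher $F$ without biases, with output weights $s$, which has this property. For all positive integers $m_1,\dots,m_{L-1}\le\frac14\,2^{\gamma n/L}$, there is a dataset $X$ in the unit ball such that
\begin{equation}\label{eq:lower}
\err_X(g,F)\ \ge\ \frac1{n^3}\prod_{i=1}^{L-1}\frac{\gamma}{Ln\,m_i}
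\end{equation}
for every network $g$ that lacks $s$ and has widths $m_1,\dots,m_{L-1},m_L$, with $m_L$ arbitrary.
\end{theorem}

The proof is in Appendix~\ref{proof:lower}. Each layer of the teacher has the form $(x,y)\mapsto y-\Psi(x)$. The graph of $\Psi$ is bent in every direction, so that no hyperplane stays close to much of it. A layer of $m$ neurons is then affine on a ball of radius about $1/m$ in the $y$ variables, around a typical point of the graph. Zooming in on that ball removes one layer from both networks and costs a factor of about $m$. After $L-1$ steps, we reach the shallow obstruction.

By Proposition~\ref{prop:components}, the bound \eqref{eq:lower} holds at all times along gradient flow if the initial component consists of networks that lack $s$. When $m_L=r$ and $s=(-1,\dots,-1)$, one pathological neuron with a positive weight is enough. The theorem also shows that the effective components of \cite{NLV} remain distinct as sets of \emph{functions}, even when the earlier layers are exponentially wide.

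\begin{corollary}\label{cor:effective}
In the setting of Theorem~\ref{thm:lower}, let $m_1,\dots,m_{L-1}\ge n$ and $m_L=r$, and let all $r$ last-layer neurons be pathological. For every component $\Cc$ of $\Hc$, there is a dataset that some parameter in $\Cc$ fits exactly, while \eqref{eq:lower} holds throughout every component with a different sum of signs.
\end{corollary}
\begin{proof}
Let $s$ be the sign vector of $\Cc$. By Proposition~\ref{prop:place}, $\Cc$ realizes the corresponding teacher. A network with $r$ nonzero output weights whose signs have a different sum lacks $s$.
\end{proof}

\section{Taking width into account}

We now show that the earlier layers can make up for the frozen signs as efficiently as Theorem~\ref{thm:lower} permits.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $n,L\ge2$, let $k_1,\dots,k_{L-1}$ be positive integers, and set $K=k_1\cdots k_{L-1}$ and $\Lambda=L\log_2n+\log_2K$. Suppose that
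\[
m_i\ge C(n\Lambda)^5k_i\quad(i<L),\qquad m_L\ge C(n\Lambda)^3 .
\]
Then, for every $(n,L)$-teacher $F$ and every dataset $X$, each component of each invariant set contains a $\theta$ with
\[
\max_{x\in X}|f(x;\theta)-F(x)|\le\frac{4n^2}{K}.
\]
\end{theorem}

The widths do not depend on the size of the dataset. The difficulty in the proof (Appendix~\ref{proof:upper}) is that there is no spare layer in which to quantize the input. Instead, layer $i$ simulates layer $i$ of the teacher and, at the same time, determines the binary digits of its activations $k_i$ times more accurately than the previous layer did. Once the last pre-activations are expressed through digits, negative output weights can be traded for positive ones.

These networks use steep ramps adapted to $X$. If the last layer is wider, a different construction (Appendix~\ref{proof:uniform}) gives the rate $1/K$ on the whole cube.

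\begin{proposition}\label{prop:uniform}
With the same notation, suppose that $m_i\ge n(k_i+2L)$ for $i<L$ and $m_L\ge22Ln^2K$. For every $(n,L)$-teacher $F$, each component of each invariant set contains a $\theta$ with $|f(\cdot;\theta)-F|\le Ln^{L+1}/K$ on $[-1,1]^d$.
\end{proposition}

Theorem~\ref{thm:lower} assumes that the widths are at most exponential. Such an assumption is necessary.

\begin{theorem}\label{thm:exact}
Let $L\ge2$ and let all hidden widths be at least $n2^{n+1}$. Then each component of each invariant set realizes every $(n,L)$-teacher exactly on $[-1,1]^d$.
\end{theorem}

The proof is in Appendix~\ref{proof:exact}. Together, the three theorems determine the price.

\begin{corollary}\label{cor:price}
There are absolute constants $C,\gamma>0$ such that, for all $n,L\ge2$ and $0\le\eps\le1$,
\[
(nL)^{-C}\min\left\{\eps^{-\frac1{L-1}},\,2^{\gamma n/L}\right\}\ \le\ m^*(n,L,\eps)\ \le\ (nL)^{C}\min\left\{\eps^{-\frac1{L-1}},\,2^{n}\right\}.
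\]
In particular, if $\eps\ge2^{-\gamma n/2}$, then $m^*(n,L,\eps)$ is within a factor $(nL)^C$ of $\eps^{-1/(L-1)}$.
\end{corollary}
\begin{proof}
The lower bound is trivial if $n<8L$. Otherwise, apply Theorem~\ref{thm:lower} with $s=(-1,\dots,-1)$ to a component whose last-layer neurons are all pathological and positive. Either $m^*>\frac14 2^{\gamma n/L}$, or \eqref{eq:lower} gives $m^*\ge\gamma\,\eps^{-1/(L-1)}/(Ln^4)$.

If $\eps^{-1/(L-1)}>2^n$, the upper bound follows from Theorem~\ref{thm:exact}. Otherwise, apply Theorem~\ref{thm:upper} with $k_i=\lceil4n^2\eps^{-1/(L-1)}\rceil$, for which $\Lambda=O(nL)$.
\end{proof}

\section{An explicit example}\label{sec:example}

With two hidden layers, a teacher with a single output weight is already as hard as any other, up to polynomial factors. For $n\ge5$, consider the $(n,2)$-teacher
\begin{equation}\label{eq:example}
F(x_0,\dots,x_{n-2},y)=-\sigma\Big(y-\sum_{i=1}^{n-2}\sigma\big(x_i-\tfrac12x_0\big)\Big).
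\end{equation}
It has a concave crease made of $2^{n-2}$ flat pieces, which lie in distinct hyperplanes. A network with nonnegative output weights can have concave creases only along the hyperplanes of its first layer. The next result, proven in Appendix~\ref{proof:example}, makes this quantitative.

\begin{proposition}\label{prop:example}
For every $m_1\le2^{n-4}$, there is a dataset $X$ such that $\err_X(g,F)\ge1/(2560\,n\,m_1)$ for every network $g$ with two hidden layers, first width $m_1$ and nonnegative output weights.
\end{proposition}

Combining this with the upper bounds, we find that $m^*(n,2,\eps)$ equals $\min\{1/\eps,2^n\}$ up to a factor polynomial in $n$, for all $\eps\in[0,1]$. For exact fitting,
\[
2^{n-4}<m^*(n,2,0)\le n2^{n+1}.
\]

\section{Conclusions}

Pathological neurons disconnect the invariant set in the same way at every depth, but the consequences depend on the depth. With one hidden layer, the worst component has an error that no width removes. With $L$ hidden layers of width $m$, that error decays like $m^{-(L-1)}$, up to polynomial factors in each layer, and it reaches zero at exponential width. At fixed depth, polynomial overparameterization is therefore enough to put a solution of inverse polynomial error in every component. It is not enough to put a global minimum there.

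\section{Limitations}

The upper bounds show that every component contains a good parameter. They do not show that gradient flow finds it. They also use biases, without which a network with positive output weights is nonnegative. We do not know whether the widths of Theorem~\ref{thm:upper} suffice for approximation on the whole cube.

The lower bounds concern worst-case teachers and initializations. For $L\ge3$, we locate the width at which the obstruction vanishes only between $2^{\Omega(n/L)}$ and $n2^{n+1}$. We have not optimized the polynomial factors.

\begin{thebibliography}{99}
\bibitem{AXK} B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{BF} E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
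\bibitem{BPF} E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
\bibitem{DHL} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{ES} R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
\bibitem{HP} K. A. Hansen, V. Podolskii. Exact threshold circuits. IEEE Conference on Computational Complexity, 2010.
\bibitem{Kas} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{LL} J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.
\bibitem{LNV} P. Leroy, M. Nurisso, F. Vaccarino. Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200, 2026.
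\bibitem{MGP} S. Marcotte, R. Gribonval, G. Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS, 2023.
\bibitem{NLPV} M. Nurisso, P. Leroy, G. Petri, F. Vaccarino. Topology and geometry of the learning space of ReLU networks: connectivity and singularities. ICLR, 2026. arXiv:2602.00693.
\bibitem{NLV} M. Nurisso, P. Leroy, F. Vaccarino. Topological obstruction to the training of shallow ReLU neural networks. NeurIPS, 2024. arXiv:2410.14837.
\bibitem{Saf} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{SRV} I. Safran, D. Reichman, P. Valiant. How many neurons does it take to approximate the maximum? SODA, 2024.
\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
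\end{thebibliography}

\appendix

\section{Extra lemmas}

\subsection{Lemmas for the lower bound}

We identify a list with the uniform distribution on its entries. For $R>0$, the map $g\mapsto Rg(\cdot/R)$ preserves the widths of a network and the signs of its output weights. Hence, for a positively homogeneous target, dividing all data points by $R$ divides a lower bound on the error by $R$.

\begin{lemma}[Shallow obstruction]\label{lem:shallow}
Let $r\ge1$, $s\in\{\pm1\}^r$ and $F_1(y)=\sum_{j=1}^rs_j\sigma(y_j)$. There is a list $X_1$ in the unit ball of $\R^r$ such that $\err_{X_1}(g,F_1)\ge1/(32r^{5/2})$ for every network $g$ with one hidden layer that lacks $s$.
\end{lemma}
\begin{proof}
Draw $j$ uniformly from $[r]$. Set $y_j=0$ and draw the other $y_i$ independently and uniformly from $[4r]$. Draw $\tau$ from the list $(-1,0,0,1)$. The point $y+\tau e_j$ has norm at most $4r^{3/2}$, so it is enough to show that the expected error at this point is at least $1/(8r)$.

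Negating $g$ and $s$ if needed, assume that $g$ has fewer negative output weights than $s$ has negative entries. To each neuron $\sigma(\nu\cdot y+b)$ with a negative output weight, assign an index $i$ that maximizes $|\nu_i|$. Some $j$ with $s_j=-1$ is assigned to no neuron. We condition on drawing this $j$, which has probability $1/r$.

Such a neuron is affine on the segment $[y-e_j,y+e_j]$ unless $|\nu\cdot y+b|<|\nu_j|$. Its index $i$ satisfies $i\ne j$ and $|\nu_i|\ge|\nu_j|$. Given the other coordinates, the inequality therefore holds for at most two of the $4r$ values of $y_i$. There are fewer than $r$ such neurons, so $g$ is convex on the segment with probability at least $1/2$. In that case $\Delta=g-F_1$ satisfies
\[
\Delta(y-e_j)-2\Delta(y)+\Delta(y+e_j)\ge1,
\]
and the mean of $|\Delta(y+\tau e_j)|$ over $\tau$ is at least $1/4$.
\end{proof}

\begin{lemma}[A graph that avoids hyperplanes]\label{lem:bend}
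Let $k,m\ge1$ and $Q\ge2$ be integers and let $I\subseteq[k]\times[Q-1]$. Let $A$ be a $D\times|I|$ matrix such that, for every unit vector $\lambda$, at least $J$ entries of $A^\top\lambda$ have modulus at least $\kappa>0$. For $x=(x_0,\dots,x_k)$, define
\[
\Phi(x)=\big(\sigma(x_i-\tfrac pQx_0)\big)_{(i,p)\in I},\qquad \Psi=A\Phi,\qquad\delta=\frac{\kappa}{20Qm}.
\]
Let $\Xi$ be the set of $x$ with $x_0=1$ and $x_1,\dots,x_k\in\frac1{4Qm}[4Qm]$. Then, for all $\lambda\neq0$, $\nu$ and $b$,
\[
\mathbb P_{x\in\Xi}\big(|\lambda\cdot\Psi(x)+\nu\cdot x+b|\le\delta\|\lambda\|\big)\le\frac1{4m}+\pi,\qquad\text{where }\pi=e^{-J/(2Q)}.
\]
If $Q=2$ and $J=k$, we can take $\pi=2^{-k}$.
\end{lemma}
\begin{proof}
We may assume $\|\lambda\|=1$. For $x_0=1$, the expression inside the modulus is a constant plus $\sum_{i=1}^k\varphi_i(x_i)$, where $\varphi_i$ is affine on each interval $(\frac{p-1}Q,\frac pQ]$. For $(i,p)\in I$, the slope of $\varphi_i$ jumps by $(A^\top\lambda)_{(i,p)}$ at $p/Q$.

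Call an interval \emph{steep} for $i$ if the slope of $\varphi_i$ on it has modulus at least $\kappa/2$, and let $t_i$ count these intervals. A jump of modulus at least $\kappa$ is adjacent to a steep interval, and an interval has two endpoints. Thus $\sum_it_i\ge J/2$. The probability that no $x_i$ falls in an interval steep for $i$ is $\prod_i(1-t_i/Q)\le e^{-J/(2Q)}$. If $Q=2$ and $J=k$, every $t_i$ is positive and the product is at most $2^{-k}$.

Now condition on the intervals containing $x_1,\dots,x_k$, and suppose that the interval of $x_i$ is steep. Fix the other coordinates. The $4m$ equally likely values of $x_i$ give values of $\varphi_i$ that are at least $\kappa/(8Qm)>2\delta$ apart. At most one of them satisfies the inequality.
\end{proof}

\begin{lemma}[Adding a layer]\label{lem:peel}
In Lemma~\ref{lem:bend}, suppose that $\pi\le1/(4m)$, and let $R\ge1+\max_{x\in\Xi}\|(x,\Psi(x))\|$. Let $F:\R^D\to\R$ be positively homogeneous and let $X$ be a list in the unit ball. Suppose that $\err_X(g,F)\ge\eps$ for every network $g$ with a given nonempty sequence of widths $\mathbf m$ that lacks $s$. Define
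\[
F'(x,y)=F(y-\Psi(x)),\qquad X'=\big(R^{-1}(x,\Psi(x)+\delta z)\big)_{x\in\Xi,\,z\in X}.
\]
Then $X'$ lies in the unit ball, and $\err_{X'}(g',F')\ge\delta\eps/(2R)$ for every network $g'$ with widths $(m,\mathbf m)$ that lacks $s$, provided $\delta\le1$.
\end{lemma}
\begin{proof}
The first claim follows from the triangle inequality. Since $F'$ is positively homogeneous, it remains to prove the bound $\delta\eps/2$ on $RX'$.

Apply Lemma~\ref{lem:bend} to the $m$ first-layer neurons $\sigma(\lambda\cdot y+\nu\cdot x+b)$ of $g'$. For at least half of the $x\in\Xi$, each of them has either $\lambda=0$ or $|\lambda\cdot\Psi(x)+\nu\cdot x+b|>\delta\|\lambda\|$. Fix such an $x$. At the input $(x,\Psi(x)+\delta z)$, the first layer is an affine function of $z$ on the unit ball, so it can be merged into the second layer. On that ball, $z\mapsto\delta^{-1}g'(x,\Psi(x)+\delta z)$ therefore agrees with a network that has widths $\mathbf m$ and lacks $s$. Since $F'(x,\Psi(x)+\delta z)=\delta F(z)$, the mean error of $g'$ over $z\in X$ is at least $\delta\eps$.
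\end{proof}

\subsection{Lemmas for the upper bound}

Fix a finite set $X$, integers $P$ and $T\ge1$, and a vector space $V$ of real functions on $X$ that contains the constants. We say that $z\in V$ is \emph{$\eta$-resolved in $V$} if there are $\{0,1\}$-valued functions $b_1,\dots,b_T\in V$ and numbers $\alpha_t$ with $|\alpha_t|<2^P$ such that
\[
\Big|z-\sum_{t=1}^T\alpha_tb_t\Big|\le\eta\quad\text{on }X .
\]
Let $\mathrm{tr}$ denote rounding toward zero. For each integer $p\le P$, the function $q_p=\sum_t\mathrm{tr}(2^{-p}\alpha_t)\,b_t$ lies in $V$ and takes integer values. Directly from the definition,
\begin{equation}\label{eq:q}
q_P=0,\qquad q_p=2q_{p+1}+\sum_{t=1}^Te_{p,t}b_t\ \text{ with }e_{p,t}\in\{-1,0,1\},\qquad|z-2^pq_p|\le2^pT+\eta .
\end{equation}

\begin{lemma}[Applying ReLU and gaining digits in one layer]\label{lem:digits}
Let $p_1\le p_0<P$ be integers and let $k=2^{p_0-p_1}$. If $z$ is $2^{p_0}$-resolved in $V$, there are $O((P-p_1)^2T^3k)$ functions $v\in V$ such that each binary digit
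\[
\beta_p=\lfloor2^{-p}\sigma(z)\rfloor\bmod2,\qquad p_1\le p<P,
\]
is a linear combination of the functions $\sigma(v)$.
\end{lemma}
\begin{proof}
We first partition $X$. Call $q_j$ \emph{large} at a point if $|q_j|>T+1$ there. By \eqref{eq:q}, $q_P$ is never large, and $q_j$ is large wherever $q_{j+1}$ is. So $X$ is the disjoint union of the following $O((P-p_1)T^2)$ cells, indexed by integers:
\begin{itemize}
\item[(a)] the sets $\{q_j=w,\ q_{j+1}=w'\}$, for $p_0\le j<P$ and $|w'|\le T+1<|w|\le3T+2$;
\item[(b)] the sets $\{q_{p_0}=w\}$, for $|w|\le T+1$.
\end{itemize}
On a cell of type (a), $|z-2^jw|\le2^j(T+1)$, so $z$ has the sign of $w$. On a cell of type (b), $|z|\le2^{p_0}(2T+2)$. Every cell is the zero set of one function $\ell\in V$. For type (a), take $\ell=(q_j-w)+\sqrt2\,(q_{j+1}-w')$.

Fix $p$. We claim that, on each cell, $\beta_p$ is determined by $\lfloor2^{-p}u\rfloor$ for some $u\in V$ with $|u|=O(2^pTk)$ on that cell. On a cell of type (a) with $w<0$, we have $\beta_p=0$. On a cell of type (a) with $w>0$, take $u=z-2^{p+1}q_{p+1}$. It differs from $\sigma(z)=z$ by a multiple of $2^{p+1}$, and $|u|\le2^p(2T+k)$ by \eqref{eq:q}. On a cell of type (b), take $u=z$.

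It follows that $\beta_p$ is a sum of $O((P-p_1)T^3k)$ indicators of sets $\{\ell=0,\ \alpha\le u<\alpha'\}$. As $X$ is finite, such a set equals $\{\alpha\le u+B\ell<\alpha'\}$ for large $B$. Its indicator is thus a difference of two functions $\mathbf 1\{v\ge0\}$ with $v\in V$. Finally, $\mathbf 1\{v\ge0\}=\sigma(B'v+1)-\sigma(B'v)$ on $X$ for large $B'$. Summing over $p$ gives the count.
\end{proof}

\begin{lemma}[Reversing a sign]\label{lem:reverse}
For $p\le P$, the function $-\sigma(q_p)$ is a constant plus a nonnegative combination of at most $(P-p)T(4T+1)$ functions $\sigma(v)$ with $v\in V$.
\end{lemma}
\begin{proof}
For real $u,e$, for $b\in\{0,1\}$ and for integers $q,j$, we have
\begin{align}
-\sigma(u+eb)&=\sigma(u+e(1-b))-\sigma(u)-\sigma(u+e),\label{eq:flip}\\
\sigma(2q+j)&=\sigma(q+\lfloor j/2\rfloor)+\sigma(q+\lceil j/2\rceil).\label{eq:halve}
\end{align}
The first identity is checked on the two values of $b$. The second holds because two integers that differ by at most one cannot have opposite signs.

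For $p\le i<P$ and $0\le t\le T$, let $u_{i,t}=2q_{i+1}+\sum_{t'\le t}e_{i,t'}b_{t'}$, so that $u_{i,T}=q_i$. Let $\mathcal K$ be the convex cone generated by all real constants and the functions
\[
\sigma\big(u_{i,t-1}+j+e_{i,t}(1-b_t)\big),\qquad p\le i<P,\quad t\in[T],\quad j\in\mathbb Z,\ |j|\le2T .
\]
We prove by downward induction on $i$ that $-\sigma(q_i+j)\in\mathcal K$ for all integers $|j|\le T$. For $i=P$, these functions are constant. Assume the claim for $i+1$. By \eqref{eq:halve}, $-\sigma(u_{i,0}+j)\in\mathcal K$ for $|j|\le2T$. Applying \eqref{eq:flip} for $t=1,\dots,T$ in turn gives $-\sigma(u_{i,t}+j)\in\mathcal K$ for $|j|\le2T-t$. The case $t=T$ is the claim for $i$.
\end{proof}

\section{Proofs}

\subsection{Proofs of Propositions \ref{prop:components} and \ref{prop:place}}\label{proof:components}

The output bias is unconstrained, and we ignore it in both proofs.

\begin{proof}[Proof of Proposition \ref{prop:components}]
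Squaring all coordinates maps the intersection of $\Hc$ with each closed orthant homeomorphically onto one convex set. This set consists of the nonnegative edge flows with inflow minus outflow equal to $c_v$ at every hidden neuron $v$. We obtain such a flow by sending $c_v$ units from an input node to each $v$ with $c_v>0$, and $-c_v$ units to the output from each $v$ with $c_v<0$. So each orthant contains a nonempty path-connected piece of $\Hc$.

Let $e$ be an edge that is not the output edge of a pathological neuron. Every neuron has a bias and all widths are at least $2$, so the paths above can be chosen to avoid $e$. Hence two pieces whose orthants differ only in the sign of $e$ intersect. On the other hand, a pathological neuron has $a_k^2\ge-c_k>0$ on $\Hc$, so the sign of $a_k$ is locally constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:place}]
Consider the hidden neurons of $g$ whose outgoing weights all vanish, or whose incoming weights and bias all vanish. Give them nonzero weights on all their edges, with sign $s_k$ on the output edge of a pathological neuron $k$. Make their biases so negative that they are inactive on the cube. This does not change $g$ on the cube. In the resulting parameter $\theta$, every hidden neuron lies on an input--output path of nonzero weights, and the pathological neurons have signs $s_k$.

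We now rescale as in \cite[Theorem 1]{LNV}. Assign a real number $u_v$ to each hidden neuron, set $u_v=0$ at the inputs and the output, and consider
\[
\sum_{e=(v,v')}\theta_e^2\exp(u_{v'}-u_v)-\sum_vc_vu_v .
\]
A path of nonzero weights through a neuron with $|u_v|=\|u\|_\infty$ has an edge with $u_{v'}-u_v\ge\|u\|_\infty/(L+1)$. The function therefore tends to infinity with $\|u\|_\infty$ and has a minimum. The vanishing of its gradient there says that the weights $\theta_e\exp((u_{v'}-u_v)/2)$ have balance vector $c$. They define the same function as $\theta$ and have the same signs, so they lie in $\Cc$.
\end{proof}

\paragraph{A reduction.}
In any component, either at least half of the last-layer neurons are allowed a positive output weight, or at least half are allowed a negative one. The class of teachers is closed under negation. By Proposition~\ref{prop:place}, each upper bound therefore follows if we build, for every teacher, a network with \emph{nonnegative} output weights and widths at most $m_1,\dots,m_{L-1},m_L/2$. Unused neurons are given zero weights.

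\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

\begin{proof}
We use Kashin's theorem \cite{Kas}: there is an absolute constant $\gamma_0\in(0,1]$ such that, for every $D\ge1$, some $D$-dimensional subspace of $\R^{2D}$ consists of vectors with $\|\mu\|_1\ge\gamma_0\sqrt{2D}\,\|\mu\|$. We set $\gamma=\gamma_0^2/900$.

Let $\mu$ be a unit vector of this subspace. Its entries of modulus below $\gamma_0/(3\sqrt D)$ contribute at most $\frac12\gamma_0\sqrt{2D}$ to $\|\mu\|_1$. By the Cauchy--Schwarz inequality, there are at least $\gamma_0^2D/2$ other entries. Let $A$ be one half of a matrix whose rows are an orthonormal basis of the subspace. The entries of $A$ lie in $[-\frac12,\frac12]$, and $A$ satisfies the hypothesis of Lemma~\ref{lem:bend} with
\[
J=\frac{\gamma_0^2D}2,\qquad\kappa=\frac{\gamma_0}{6\sqrt D}.
\]

\emph{The teacher.} Start from the function $F_1$ of Lemma~\ref{lem:shallow}. For $j=1,\dots,L-1$, take $D=jr$, $k=r-1$ and $Q=5j$. Since $r\ge2$, we have $k(Q-1)\ge2D$, so we can choose $I\subseteq[k]\times[Q-1]$ of size $2D$. Let $\Psi_j=A\Phi:\R^r\to\R^{jr}$ be the resulting map, and define
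\[
F_{j+1}(x,y)=F_j(y-\Psi_j(x)),\qquad(x,y)\in\R^r\times\R^{jr}.
\]
The network for $F_{j+1}$ has a new first layer, made of the $4jr\le n$ neurons $\Phi(x)$, $\sigma(y)$ and $\sigma(-y)$. Each row of its first weight matrix has at most two nonzero entries, of modulus at most $1$, and the same is true of $F_1$. Its second weight matrix is the first weight matrix of $F_j$ multiplied by the block matrix $(-A,\ \mathrm{Id},\ -\mathrm{Id})$, so its entries lie in $[-1,1]$. Thus $F=F_L$ is an $(n,L)$-teacher without biases and with output weights $s$. It does not depend on the $m_i$.

\emph{The dataset.} We pass from $(F_j,X_j)$ to $(F_{j+1},X_{j+1})$ by Lemma~\ref{lem:peel}, with $m=m_{L-j}$. Its hypothesis holds because $r\ge n/(8L)$, and so
\[
\pi=e^{-J/(2Q)}=e^{-\gamma_0^2r/20}\le2^{-\gamma n/L}\le\frac1{4m}.
\]
On $\Xi$ we have $\|(x,\Psi_j(x))\|^2\le r+2D\le3D$, so we can take $R=3\sqrt D$. Since $D\le n/4$, this step multiplies the lower bound by
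\[
\frac\delta{2R}=\frac{\gamma_0}{3600\,jD\,m}\ge\frac{\gamma}{Ln\,m}.
\]
The initial bound is $1/(32r^{5/2})\ge n^{-3}$, and it holds for every $m_L$. Taking $X=X_L$ proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{proof:upper}

\begin{proof}
Rounding up changes only the constant $C$, so we assume that each $k_i$ is a power of two. Let $N$ be the power of two with $n<N\le2n$, and define $P$ by $2^P=2N^L$. On the cube, the pre-activations of layer $i$ of the teacher are bounded in modulus by $N^i<2^P$. Set
\[
T=n(P+\log_2K)+1=O(n\Lambda),\qquad\eta_i=\frac N{k_1\cdots k_{i-1}} .
\]
Let $V_0$ be the space of affine functions on $X$. Let $V_i$ be the span of the constants and the activations of layer $i$ of our network, as functions on $X$. We build the layers so that the following holds for $i=1,\dots,L$:
\begin{quote}
every pre-activation of layer $i$ of the teacher lies in $V_{i-1}$ and is $\eta_i$-resolved in $V_{i-1}$.
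\end{quote}
For $i=1$, this holds with all $\alpha_t=0$.

\emph{Layers $i<L$.} Assume the statement for $i$. For each pre-activation $z$ of layer $i$ of the teacher, we put in our layer $i$ the neuron $\sigma(z)$ and the neurons of Lemma~\ref{lem:digits}, with
\[
2^{p_0}=\eta_i,\qquad2^{p_1}=\frac{\eta_{i+1}}N=\frac1{k_1\cdots k_i}.
\]
Here $k=Nk_i$ and $P-p_1\le P+\log_2K=O(\Lambda)$. The width is therefore $O(n\Lambda^2T^3Nk_i)=O((n\Lambda)^5k_i)$. The space $V_i$ contains $\sigma(z)$ and its digits, and
\[
0\le\sigma(z)-\sum_{p_1\le p<P}2^p\beta_p<\frac{\eta_{i+1}}N .
\]
A pre-activation of layer $i+1$ of the teacher is a combination of the constant $1$ and at most $n$ such functions $\sigma(z)$, with coefficients in $[-1,1]$. It thus lies in $V_i$. It is also within $\eta_{i+1}$ of a combination of at most $T$ functions in $V_i$ with values in $\{0,1\}$, with coefficients of modulus below $2^P$. This is the statement for $i+1$.

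\emph{Layer $L$.} Choose the integer $p$ with $\eta_L/(2T)<2^p\le\eta_L/T$, and note that $P-p=O(\Lambda)$. Let $q^{(k)}_p\in V_{L-1}$ be the function in \eqref{eq:q} associated with the teacher's pre-activation $z^L_k$. Then $|z^L_k-2^pq^{(k)}_p|\le2\eta_L$, and so
\[
\Big|F-a_0-\sum_ka_k2^p\sigma\big(q^{(k)}_p\big)\Big|\le2n\eta_L\le\frac{4n^2}K\quad\text{on }X .
\]
We keep the terms with $a_k\ge0$ and rewrite the others by Lemma~\ref{lem:reverse}. This gives a last layer of $O(n\Lambda T^2)=O((n\Lambda)^3)$ neurons with nonnegative output weights. The reduction of Appendix~\ref{proof:components} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:uniform}}\label{proof:uniform}

\begin{proof}
Divide the teacher's $W^{(i)}$ by $n$ and its $b^{(i)}$ by $n^i$, and keep the notation $z^i,h^i$ for the rescaled network. Then each $W^{(i)}$ has operator norm at most $1$, and $F=a_0+n^L\sum_ka_k\sigma(z^L_k)$. With $S_i=(\mathrm{Id}-W^{(i)\top}W^{(i)})^{1/2}$, we have
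\[
\|h^{i-1}\|^2=\|S_ih^{i-1}\|^2+\|z^i-b^{(i)}\|^2,\qquad\|z^i\|^2=\|h^i\|^2+\|\sigma(-z^i)\|^2 .
\]
Chaining these identities gives $\|x\|^2=\|z^L\|^2+\sum_{u\in U}u^2+\ell$. Here $\ell$ is affine in $z^1,\dots,z^L$, and $U$ lists the coordinates of $S_ih^{i-1}$ for $i\le L$ and of $\sigma(-z^i)$ for $i<L$. Therefore
\begin{equation}\label{eq:energy}
\sum_ka_k\sigma(z^L_k)=\sum_k\big(a_k\sigma(z^L_k)+K(z^L_k)^2\big)+\sum_{u\in U}Ku^2+K\ell-K\|x\|^2 .
\end{equation}
In each layer $i<L$ of our network, we keep the nonnegative quantities $x_1+1,\dots,x_d+1$ and $\sigma(\pm z^j)$ for $j\le i$. This takes fewer than $2nL$ neurons, and it makes $z^L$, $\ell$ and all $u\in U$ affine in the activations of layer $L-1$.

\emph{The concave term.} Let $\rho(t)=t(1-t)$ on $[0,1]$. Let $\rho_k$ be its piecewise linear interpolant at the points $j/k$, and let $\tau_k$ interpolate the values $\tau_k(j/k)=j\bmod2$. Then $\rho=\rho_k+k^{-2}\rho\circ\tau_k$, and both $\rho_k$ and $\tau_k$ are linear combinations of the $k$ functions $\sigma(t-j/k)$, $0\le j<k$. We apply this identity to each term $x_j^2=1-4\rho(\frac{x_j+1}2)$, with $k=k_1,\dots,k_{L-1}$ in turn. Layer $i$ uses at most $nk_i$ neurons for this, and one more to carry the nonnegative running sum. We obtain an affine function of layer $L-1$ that is within $n/K^2$ of $\|x\|^2$.

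\emph{The other terms.} The two sums in \eqref{eq:energy} have at most $2nL$ terms. Each has the form $\psi(u)$, where $\psi(t)=a\sigma(t)+Kt^2$, $|a|\le1$, and $u$ is a $1$-Lipschitz function of $x$. Interpolate $\psi$ on the multiples of $\zeta=1/(2K)$. The error is at most $K\zeta^2/4=1/(16K)$. The interpolant is convex, since the second differences are at least $2K\zeta^2-\zeta=0$. The range of $u$ on the cube has length at most $2\sqrt n$. On that range, the interpolant is an affine function plus a nonnegative combination of at most $4K\sqrt n+1$ ReLUs.

We collect all affine parts in one function $G$ of layer $L-1$, and write $G=\sigma(G+B)-B$ on the cube for large $B$. The last layer then has at most $11Ln^2K$ neurons, with nonnegative output weights. The total error is at most $n^L\big(\frac{2nL}{16K}+\frac nK\big)\le Ln^{L+1}/K$. We conclude by the reduction of Appendix~\ref{proof:components}.
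\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{proof:exact}

\begin{proof}
Let $t_1,\dots,t_l$, with $l\le n$, be the pre-activations of layer $L-1$ of the teacher. Let $z=b+\sum_iw_i\sigma(t_i)$ be a pre-activation of its last layer. For every real $t$, the numbers $\sigma(t)$ and $\sigma(t)-|t|$ are $0$ and $t$ in some order. At every input, the two families
\[
\Big(z-\sum_{i\in S}w_i|t_i|\Big)_{S\subseteq[l]}\qquad\text{and}\qquad\Big(b+\sum_{i\in S}w_it_i\Big)_{S\subseteq[l]}
\]
are therefore permutations of each other. We apply $\sigma$, sum over $S$, and isolate the term $S=\emptyset$ of the first family:
\[
-\sigma(z)=\sum_{S\ne\emptyset}\sigma\Big(z-\sum_{i\in S}w_i|t_i|\Big)-\sum_S\sigma\Big(b+\sum_{i\in S}w_it_i\Big).
\]
The negative terms on the right can be computed one layer earlier than $\sigma(z)$.

We use this identity for each teacher neuron with a negative output weight, and we copy the teacher's layers $1,\dots,L-2$. Layer $L-1$ consists of the neurons $\sigma(\pm t_i)$ and the terms of the second sums, so its width is at most $2n+n2^n\le n2^{n+1}$. Layer $L$ consists of the teacher's neurons with positive output weights, the terms of the first sums, and one more neuron. That neuron carries the total contribution $G$ of the second sums, through the identity $G=\sigma(G+B)-B$, valid on the cube for large $B$. Layer $L$ has at most $n(2^n-1)+1\le n2^n$ neurons, all with nonnegative output weights. We conclude by the reduction of Appendix~\ref{proof:components}.
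\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}\label{proof:example}

\begin{proof}
Lemma~\ref{lem:shallow} with $r=1$ and $s=(-1)$ gives the bound $1/32$ for $F_1=-\sigma$. In Lemma~\ref{lem:bend}, take $D=1$, $k=n-2$, $Q=2$, $I=[k]\times\{1\}$, $A=(1,\dots,1)$ and $m=m_1$. Then $J=k$, $\kappa=1$, $\delta=1/(40m_1)$ and $\pi=2^{-k}\le1/(4m_1)$. On $\Xi$ we have $\|(x,\Psi(x))\|^2\le n-1+(n-2)^2/4=n^2/4$, so we can take $R=n$. The function $F'$ of Lemma~\ref{lem:peel} is \eqref{eq:example}, and the resulting bound is $\delta/(64R)=1/(2560\,n\,m_1)$.
\end{proof}

\end{document}
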